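# PARALLEL TIME FOR APPROXIMATE CONCURRENT FLOWS IS NEARLY LINEAR IN THE PATH LENGTH, UNLESS NC COLLAPSES

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We show that approximating a concurrent multi-commodity flow on paths of $h$ arcs is as hard as evaluating an arbitrary Boolean circuit of depth nearly $h$. Fix an integer $r\ge 1$. Given a circuit of size $S$ and depth at most $\Delta$, where $\Delta$ is at least a suitable power of $\log S$, we construct an acyclic network with unit capacities, $k$ unit demands, and paths of $h\le\Delta^{1+1/r}$ arcs. If the circuit outputs 1, the commodities have arc-disjoint paths. If it outputs 0, at most $k/h^r$ arcs separate all of them. The network has size $S^{O(1)}\Delta^{O(\log\log\Delta)}$, and the reduction uses logarithmic space whenever $\Delta\le S^{1/\log\log S}$.

Let $N$ denote the length of the input. For algorithms with polynomially many processors there are two consequences.

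* Unless the NC hierarchy collapses, no fixed power of $h$ is achievable as an approximation factor in parallel time $h^{1-\gamma}(\log N)^{O(1)}$, for any fixed $\gamma>0$. This holds for directed acyclic networks, and for undirected networks in which paths are limited to $h$ edges. The exponent is tight: for uniform capacities and demands given in unary, time $h\epsilon^{-6}(\log N)^{O(1)}$ suffices for a factor $1+\epsilon$.
* For some $\kappa>0$, the directed problem cannot be approximated within $N^{\kappa/\log\log N}$ in parallel time $N^{o(1/\log\log N)}$, unless every problem in P has uniform circuits of depth $\ell^{o(1)}$ and size $\ell^{O(\log\log\ell)}$ on inputs of length $\ell$.

We do not obtain P-completeness under reductions of polynomial size, or a lower bound polynomial in $N$.

The algorithms of Shahrokhi and Matula [18] and Tardos [19] move flow one path at a time, and they handle directed and undirected graphs alike. Much of this sequential behavior has since proved avoidable. Explicit packing programs can be approximated in NC [15, 22], and single-commodity flow with small integer capacities is in RNC [13]. The path formulation of concurrent flow has exponentially many variables, however, and the parallel and distributed methods that work with paths take time polynomial in $h$ [2, 4, 10]. The closest work is by Haeupler, Jiang, Long, Saranurak and Wang [11]. For any number of commodities they obtain time $(h\epsilon^{-1}\log N)^{O(1)}$ for length-bounded flows. In undirected graphs with no length bound they reach time $N^{o(1)}$ for fixed $\epsilon$. Our results say that, under the above assumptions, the dependence on $h$ cannot be removed in directed graphs.

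The earlier hardness results known to us concern exact solutions [8, 20], or general linear programs whose constraints must hold exactly [17]. They do not apply when capacities may be exceeded by a constant factor.

The proof uses the arithmetization of circuits from interactive proofs [6, 9, 16], and the idea of checking a polynomial at a hidden point, as in [5]. Derivatives along lines have been used for private information retrieval and local decoding [14, 21]. The main new steps are to enforce such checks by capacities alone, and to apply the derivative check repeatedly so that the memory of a computation shrinks to its square root. We iterate the second step in the manner of proof composition [1].

## 2 Definitions and Preliminaries

An instance consists of a graph $G=(V,E)$ with $n$ nodes, $m$ arcs and no parallel arcs, together with $k$ commodities. Every arc has capacity 1. Commodity $i$ has a source, a different sink, and a positive integer demand $d_i$. Different commodities have different source–sink pairs. Demands are written in unary, so the input length $N$ is at least $n$, $m$ and $\sum_i d_i$. Logarithms are to base 2.

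A *multi-commodity flow* assigns nonnegative values to source–sink paths. We write $f(e)$ for the total flow through $e$, and call the flow *feasible* if $f(e)\le1$ for all $e$. Let $z$ be the largest number such that a feasible flow sends $zd_i$ units of each commodity $i$. For $h\le n$, let $z_h$ be the same maximum when only paths of at most $h$ arcs are allowed. In the undirected problem an edge can be traversed either way, and $f(e)$ counts both directions. To *approximate $z$ within a factor $g$* is to find a number between $z/g$ and $z$.

For a length function $l:E\to\mathbb R_{\ge0}$, let $\mathrm{dist}_l(i)$ be the least length of a path for commodity $i$ with at most $h$ arcs. Only the easy half of duality is needed.

**Theorem 2.1** *If $z_h>0$, then $z_h\sum_i d_i\,\mathrm{dist}_l(i)\le\sum_e l(e)$ for every length function $l$.*

**Proof:** For an optimal flow, $\sum_e l(e)f(e)$ lies between the two sides. □

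A directed instance is *$h$-layered* if its nodes are divided into layers $0,\dots,h$, every arc leads from a layer to the next, all sources are in layer 0, all sinks are in layer $h$, and all demands are 1. Such an instance has $z=z_h$. Forgetting the directions does not change $z_h$, since a path that reaches layer $h$ in $h$ steps never moves backwards. Arc-disjoint paths for all commodities show that $z\ge1$. A set of at most $k/g$ arcs meeting all source–sink paths shows that $z\le1/g$.

A *parallel algorithm* is a logspace-uniform family of polynomial-size Boolean circuits of bounded fan-in. Its *time* is the depth. The family is indexed by the input length and by any other parameter in the time bound. Time $O(\log^iN)$ defines the class $\mathrm{NC}^i$, and NC is the union of these classes. The NC hierarchy *collapses* if $\mathrm{NC}=\mathrm{NC}^i$ for some $i$. We use the standard fact that a function computable in space $s\ge\log N$ has uniform circuits of size $2^{O(s)}$ and depth $O(s^2)$.

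The circuits to be evaluated consist of constant inputs and two-input NAND gates. This restriction changes size and depth by constant factors only.

## 3 Cooperative programs

We reach flows through an intermediate model of computation. Fix an integer $c\ge2$, and let $F$ be the field of integers modulo a prime $p$. In Sections 3 and 4, constants may depend on $c$ but not on $p$.

A *cooperative program* is run by a finite set $\Omega$ of *workers*. Each worker has $w$ registers, which hold elements of $F$ and are initially zero. The program has $T$ steps. Each step names its operand registers and one target register, and these addresses are the same for all workers. There are two kinds of steps.

1. A *local step* has two operands. The target receives a prescribed function of their contents and of the worker's name $\omega$.

2. A *joint step* has $c$ operands, whose contents form a vector $v(\omega)\in F^c$. The step prescribes a partition of $\Omega$ into *classes* of size $p^c$. The workers in each class are given distinct *positions* $u(\omega)\in F^c$. We require that, when the step is reached, every class $C$ has some $\alpha_C\in F^c$ and $\beta_C\in F$ such that
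$$v(\omega)=\alpha_C+\beta_C\,u(\omega)\qquad\text{for all }\omega\in C. \tag{1}$$
The target of every worker in $C$ receives $\beta_C$.

Condition (1) is a promise about the actual run. The values $\alpha_C$ and $\beta_C$ are not part of the program's description. We also require that all workers finish with the same value, 0 or 1, in register 1. This value is the *output*.

The point of the definition is that a joint step can be enforced by capacities. We first allow arcs of different graphs to share a capacity. A *labelled instance* of length $L$ consists of directed graphs $H_1,\dots,H_J$. Each has node layers $0,\dots,L$, arcs from one layer to the next, a source in layer 0 and a sink in layer $L$. Every arc has a label, and arcs with the same label enter the same layer.

Simply identifying arcs with equal labels would create new paths. We exclude these by displacement vectors in convex position, a device used by Hesse [12]. The labelling scheme of Chuzhoy and Khanna [3] serves a similar purpose.

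**Lemma 3.1** *From a labelled instance one can construct in logarithmic space a $3L$-layered instance with $JQ$ commodities, for some integer $Q$, with the following properties.*

*(a) If the graphs $H_j$ have source–sink paths with pairwise disjoint sets of labels, then the commodities have arc-disjoint paths.*

*(b) If a set $\Sigma$ of labels meets every source–sink path of every $H_j$, then $|\Sigma|Q$ arcs meet every path of every commodity.*

**Proof:** We first make the labels within each graph distinct. Suppose each graph has at most $B$ arcs, and number them by distinct elements of $\mathbb Z_B$. Replace $H_j$ by copies indexed by $i\in\mathbb Z_B$. In copy $i$, the arc with number $e$ and label $\lambda$ receives the label $(\lambda,i+e)$.

In case (a), take the given path in every copy. A label $\lambda$ on these paths determines $j$ and $e$, so a new label also determines $i$. Hence the label sets remain disjoint. In case (b), use $\Sigma\times\mathbb Z_B$.

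Call the resulting graphs $H_1,\dots,H_{JB}$. Put $\mu=L(JB)^2+1$ and $a_j=(j,j^2)\in\mathbb Z_\mu^2$. For every $x\in\mathbb Z_\mu^2$ the network has

* a node $(j,v,x)$ for each node $v$ of $H_j$;
* an arc $(\lambda,x)^-\to(\lambda,x)^+$ for each label $\lambda$;
* arcs $(j,v,x)\to(\lambda,x)^-$ and $(\lambda,x)^+\to(j,v',x+a_j)$ for each arc $(v,v')$ of $H_j$ with label $\lambda$;
* a commodity from $(j,s_j,x)$ to $(j,t_j,x+La_j)$ for each $j$, where $s_j$ and $t_j$ are the source and sink of $H_j$.

This instance is $3L$-layered, and $Q=B\mu^2$.

A path in $H_j$ lifts to a path for each of the $\mu^2$ commodities of $H_j$. These lifts are distinct translates of one another, and so are node-disjoint. Lifts of paths in different graphs with disjoint labels are also node-disjoint. This proves (a).

For (b), take any path of a commodity of $H_j$, and let $(j_i,v_i,x_i)$ be its node in layer $3i$. Then $\sum_{i=1}^L a_{j_i}=La_j$ in $\mathbb Z_\mu^2$. By the choice of $\mu$, this equality also holds over the integers. It gives $\sum_i(j_i-j)^2=0$, so every $j_i$ equals $j$. Each label occurs at most once in $H_j$, and therefore the path is a lift of a source–sink path of $H_j$. It uses an arc $(\lambda,x)^-\to(\lambda,x)^+$ with $\lambda\in\Sigma\times\mathbb Z_B$. There are $|\Sigma|Q$ such arcs. □

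**Theorem 3.2** *A cooperative program can be transformed into a $3Tp$-layered instance of size $(|\Omega|Tp^w)^{O(1)}$ with the following property. If the output is 1, the $k$ commodities have arc-disjoint paths. If the output is 0, at most $kT/p^c$ arcs meet all source–sink paths. When the steps are given by tables, the transformation uses space $O(\log(|\Omega|Tp^w))$.*

**Proof:** We construct a labelled instance with one graph $H_\omega$ for each worker. It has a node $(t,R)$ for each $0\le t\le T$ and each $R\in F^w$. The source is $(0,0)$. All nodes $(T,R)$ with $R_1=1$ are identified to form the sink.

From $(t-1,R)$ there is a *transition* to $(t,R')$ for each allowed value $b$, where $R'$ is $R$ with $b$ written in the target of step $t$. A local step allows only the prescribed value. A joint step allows every $b\in F$. Each transition is a separate path of $p$ arcs, indexed in order by $\beta=0,\dots,p-1$.

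Suppose step $t$ is joint. Let $C$ and $u$ be the class and position of $\omega$, and let $v$ be the vector of operands in $R$. For each $\beta\ne b$, arc $\beta$ of the transition receives the label
$$(t,\;C,\;v-\beta u,\;\beta).$$
Every other arc receives a label of its own. Thus a worker who claims the slope $b$ uses the label of every affine function that fits its operands and contradicts its claim.

Suppose the output is 1, and let each worker follow its actual run. At a joint step, a worker of class $C$ claims $\beta_C$. By (1), it uses the label $(t,C,\alpha,\beta)$ only if $\beta\neq\beta_C$ and
$$\alpha=\alpha_C+(\beta_C-\beta)u .$$
This equation determines $u$. Hence no two workers share a label.

Suppose the output is 0. Let $\Sigma$ consist of the labels $(t,C,\alpha_C,\beta_C)$ over all joint steps and their classes, so that $|\Sigma|\le T|\Omega|/p^c$. A source–sink path in $H_\omega$ must depart from the actual run. It first does so at a joint step, with correct operands and a claim $b\ne\beta_C$. Arc $\beta_C$ of that transition has its label in $\Sigma$.

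Lemma 3.1 completes the proof. □

## 4 The simulation

To use Theorem 3.2 we need a program for circuit evaluation with few steps, few workers and a constant number of registers. We first show that workers can operate on a polynomial although each of them sees only a small part of it.

Let $1\le D<p$, and let the set of workers be
$$\Omega\times F^M\times F^{M\times c}.$$
We write a worker as $(\omega,y,U)$ and denote the rows of $U$ by $U_1,\dots,U_M\in F^c$. Consider a polynomial $A\in F[X_1,\dots,X_M]$ of total degree at most $D$. It may depend on $\omega$, but not on $y$ or $U$. The *table* of $A$ held by the worker $(\omega,y,U)$ is the list of values
$$A(y+Ux),\qquad x\in\{0,\dots,D\}^c .$$

Tables can be added and multiplied entry by entry with local steps. Local steps can also produce the table of any polynomial that is known when the program is written. Joint steps provide differentiation.

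**Lemma 4.1** *From the table of $A$, the workers can compute the table of $\partial A/\partial X_j$ with $O(D^{c+1})$ steps and $O(D^c)$ registers.*

**Proof:** We treat the grid points $x$ one at a time. The polynomial $g(x)=A(y+Ux)$ has degree at most $D$ in each variable. By interpolation, each of its $c$ partial derivatives at a grid point is a fixed linear combination of $D+1$ table entries. So $O(D)$ local steps compute the gradient
$$v=\nabla g(x)=\sum_{i=1}^M\frac{\partial A}{\partial X_i}(y+Ux)\;U_i . \tag{2}$$

Now perform a joint step with operands $v$. Two workers are in the same class if they agree in $\omega$, in the point $y+Ux$, and in all rows $U_i$ with $i\ne j$. The position of a worker is $U_j$. Each value of $U_j$ occurs exactly once in a class, because $y$ is then determined.

All the partial derivatives in (2) are constant on a class. Therefore (1) holds with $\beta_C=\frac{\partial A}{\partial X_j}(y+Ux)$, which is the required entry. □

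A *substitution* replaces a variable $X_j$ by a prescribed constant or by another variable. It does not increase the total degree.

**Lemma 4.2** *From the table of $A$, the workers can compute the table of the result of a substitution with $O(D^{c+2})$ steps and $O(D^c)$ registers.*

**Proof:** Let $\xi$ be the constant or variable that replaces $X_j$. Since $D<p$, Taylor's formula gives
$$A\big|_{X_j=\xi}=\sum_{i=0}^D\frac{(\xi-X_j)^i}{i!}\,\frac{\partial^iA}{\partial X_j^i}.$$
Compute the tables of the derivatives in turn by Lemma 4.1, keeping only the latest one. Accumulate the sum entry by entry. The value of $(\xi-X_j)^i/i!$ at $y+Ux$ depends only on $i$, $x$ and the worker's name, so the accumulation uses local steps. □

We apply this lemma twice. The first application evaluates a circuit through a layer-by-layer identity of the kind used in [9].

For an integer $2\le b\le p$, write $[b]=\{0,\dots,b-1\}$. For $a\in[b]^\nu$, let $\delta_a$ be the polynomial in $\nu$ variables, of degree less than $b$ in each, that equals 1 at $a$ and 0 on the rest of $[b]^\nu$.

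**Lemma 4.3** *Suppose $b^\nu\ge S$ and $D=5\nu b<p$. A circuit of size $S$ and depth at most $\Delta$, where $\Delta\ge1$, can be evaluated by a cooperative program with $p^{3\nu(c+1)}$ workers, $O(D^c)$ registers and $O(\Delta D^{c+3})$ steps.*

**Proof:** Name the inputs and gates by distinct elements of $[b]^\nu$. Take $\Omega$ to be a single point and $M=3\nu$. Divide the variables into groups $X,Y,Z$ of size $\nu$. For a NAND gate $a$, let $a'$ and $a''$ be its arguments. Define
$$W(X,Y,Z)=\sum_{a\text{ a NAND gate}}\delta_{a'}(X)\,\delta_{a''}(Y)\,\delta_a(Z).$$
Let $V_0(Z)$ be the sum of $\delta_a(Z)$ over all NAND gates and all inputs of value 1. Put
$$V_{i+1}(Z)=V_0(Z)-\sum_{\xi,\eta\in[b]^\nu}W(\xi,\eta,Z)\,V_i(\xi)\,V_i(\eta). \tag{3}$$

Every $V_i$ has degree less than $b$ in each variable. At an input it takes the value of that input. At a NAND gate, $V_{i+1}(a)=1-V_i(a')V_i(a'')$. By induction, $V_i(a)$ is the value of $a$ whenever $a$ has depth at most $i$.

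The tables of $V_0$ and $W$ are produced by local steps. Given the table of $V_i(Z)$, the workers obtain those of $V_i(X)$ and $V_i(Y)$ by $2\nu$ substitutions. They then form the table of $W(X,Y,Z)V_i(X)V_i(Y)$, whose total degree is at most $D$. The sum in (3) is carried out one variable at a time, with $b$ substitutions for each of the $2\nu$ variables.

Thus passing from $V_i$ to $V_{i+1}$ takes $O(D)$ substitutions and a constant number of stored tables. Finally, substitute the name of the output gate in $V_\Delta$, and copy an entry of the resulting table to register 1. □

The second application stores the registers of a program in a polynomial.

**Lemma 4.4** *Consider a cooperative program with $T$ steps and $w\ge2$ registers, where $p>2cw$. There is a cooperative program with the same output that has $O(\sqrt w)$ registers, $O(w^{3/2}T)$ steps, and $p^{2c(c+1)}$ times as many workers.*

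**Proof:** Put $M=2c$, $b=\lceil w^{1/(2c)}\rceil$ and $D=2cb$. Then $D<p$. Name the old registers by elements of $[b]^M$. If the old worker $\omega$ holds $R_a(\omega)$ in register $a$, define
$$A_\omega=\sum_aR_a(\omega)\,\delta_a .$$
The new worker $(\omega,y,U)$ maintains its table of $A_\omega$, which is initially zero. Figure 1 describes how one old step is simulated.

---

1. For each operand address $a$, and for the target address: copy the table of $A_\omega$, substitute $a_1,\dots,a_M$ for the variables, and save one entry of the result in a scratch register.
2. Perform the old step on the saved operands, and save its result in another scratch register. For a joint step, use the classes $C\times\{y\}\times\{U\}$ and the old positions $u(\omega)$.
3. Let $e$ be the target address, and let $\chi$ be the result minus the saved old value of the target. Add $\chi\,\delta_e(y+Ux)$ to entry $x$ of the table, for every grid point $x$.

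**Figure 1:** Simulating a step with fewer registers.

---

The value saved for address $a$ in the first part is $A_\omega(a)=R_a(\omega)$, which does not depend on $y$ or $U$. Hence a joint step in the second part inherits condition (1) from the old program. For either kind of step the result equals the old result. The third part then produces the table of the updated $A_\omega$. After the last old step, read the old register 1 into the new register 1.

By Lemma 4.2 we use $O(D^c)=O(\sqrt w)$ registers. Each old step becomes $O(D^{c+2})=O(w^{3/2})$ new steps. □

The new program is again a cooperative program, so the lemma can be applied to it.

**Corollary 4.5** *Under the assumptions of Lemma 4.4, and with $w\ge4$, there is a program with the same output that has $O(1)$ registers, $O(w^4T)$ steps, and $p^{O(\log\log w)}$ times as many workers.*

**Proof:** Let $C_0\ge1$ bound the constants in Lemma 4.4. Apply the lemma as long as there are more than $4C_0^2$ registers. Each application lowers the number of registers, so the assumption on $p$ continues to hold.

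After $i$ applications there are at most $C_0^2w^{1/2^i}$ registers. Hence there are at most $\lceil\log\log w\rceil$ applications. The number of steps grows by a factor of at most
$$\prod_{i=0}^{\lceil\log\log w\rceil-1}C_0^4\,w^{3/2^{i+1}}\le w^3(\log w)^{O(1)}\cdot O(1)=O(w^4).\qquad\square$$

## 5 The length of the paths

In Theorem 3.2, one step adds $3p$ arcs to a path and at most a fraction $p^{-c}$ of the total demand to the cut. By taking $c$ large we can therefore have short paths and a small cut together. From now on, constants may depend on $r$.

**Theorem 5.1** *For every integer $r\ge1$ there is a constant $K$ with the following property. Suppose we are given a circuit of size $S\ge4$ and an integer $\Delta\ge(\log S)^K$ that bounds its depth. In space $O(\log S+\log\Delta\,\log\log\Delta)$ one can construct an $h$-layered instance with*
$$h\le\Delta^{1+1/r},\qquad N\le S^{O(1)}\Delta^{O(\log\log\Delta)} .$$
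*If the circuit outputs 1, the commodities have arc-disjoint paths, and so $z\ge1$. If it outputs 0, at most $k\Delta^{-2r}$ arcs meet all source–sink paths, and so $z\le\Delta^{-2r}\le h^{-r}$.*

**Proof:** Put
$$c=6r(r+1),\qquad a=10c+7,\qquad b=\lceil\Delta^{1/(3ra)}\rceil,\qquad \nu=\lceil\log_bS\rceil,$$
and let $p$ be a prime between $b^a$ and $2b^a$. We take $K\ge3ra$, so that $\nu\le b$ and $D=5\nu b\le5b^2$. Since $\Delta\ge2^K$, increasing $K$ makes $\Delta$ and $b$ larger than any constant we need.

Lemma 4.3 gives a program with $w=O(b^{2c})$ registers and $O(\Delta b^{2c+6})$ steps. Both $D<p$ and $2cw<p$ hold for large $b$. Corollary 4.5 then gives a program with $O(1)$ registers and
$$T=O(\Delta b^{10c+6})\le\Delta b^a$$
steps. As $p^\nu\le(bS)^{a+1}$, the number of workers is
$$p^{O(\nu+\log\log w)}\le S^{O(1)}\Delta^{O(\log\log\Delta)}.$$

Apply Theorem 3.2. The size of the instance is as claimed, and
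$$h=3Tp\le6\Delta b^{2a}\le 6\cdot4^a\Delta^{1+2/(3r)}\le\Delta^{1+1/r}.$$
In particular $T\le h\le\Delta^2$. Also $p^c\ge\Delta^{c/(3r)}=\Delta^{2r+2}$. Therefore $T/p^c\le\Delta^{-2r}$.

It remains to bound the space. Lemma 4.4 is applied a nonconstant number of times, so we generate the final program directly. In each application, add idle steps so that every old step, and the final reading, becomes a block of the same length. The number of a final step then decomposes into one block offset for each application, with $O(\log T)$ bits in all.

A step is described by its addresses and its operation. The operation is either the function of a local step or the rule for classes and positions. It is one of finitely many formulas appearing in Section 4. Its parameters are the application in which it was introduced, a grid point, and a constant number of indices and addresses. So a description has $O(\log S+\log\Delta)$ bits.

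Figure 1 determines the description of a new step from its block offset and the description of the old step. We follow the offsets from the outermost program inwards and keep only the current description. The resulting formula can be evaluated for a given worker within the stated space. Indeed, the longest formulas are those for $V_0$, $W$ and the polynomials $\delta$, and these are explicit sums of products modulo $p$. This generates the tables of the program. One composition with the transformation of Theorem 3.2 finishes the construction. □

We now derive the two lower bounds. The first concerns the exponent of $h$.

**Theorem 5.2** *Suppose that, for some constants $0<\gamma<1$ and $A\ge 0$, a parallel algorithm approximates $z$ within a factor $h^A$ on $h$-layered instances in time $h^{1-\gamma}(\log N)^{O(1)}$. Then the following hold.*

*(a) For some constant $B$, a parallel algorithm evaluates all circuits of size $S$ and depth at most $\Delta\le S^{1/\log\log S}$ in time $O(\Delta^{1-\gamma/2}\log^BS)$.*

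*(b) The NC hierarchy collapses.*

**Proof:** Choose an integer $r>\max(A,2/\gamma)$. Apply Theorem 5.1 with the depth bound $\Delta'=\max(\Delta,\lceil(\log S)^K\rceil)$. We have $\log\Delta'\log\log\Delta'=O(\log S)$. So the instance has polynomial size and is constructed in parallel time $O(\log^2S)$.

Since $h^A<h^r$, the assumed algorithm determines the output of the circuit. Moreover,
$$h^{1-\gamma}\le(\Delta')^{(1+1/r)(1-\gamma)}\le(\Delta')^{1-\gamma/2}.$$
This proves (a).

By (a), a problem in $\mathrm{NC}^i$ is solved on inputs of length $\ell$ in time $O((\log\ell)^{(1-\gamma/2)i+B})$. The constant $B$ does not depend on $i$. Hence $\mathrm{NC}^i\subseteq\mathrm{NC}^{i-1}$ for all $i\ge2(B+1)/\gamma$, which proves (b). □

The second lower bound uses circuits of unrestricted depth.

**Theorem 5.3** *There is a constant $\kappa>0$ with the following property. Suppose a parallel algorithm approximates $z$ within a factor $N^{\kappa/\log\log N}$ on layered instances in time $N^{o(1/\log\log N)}$. Then every problem in P has uniform circuits of size $\ell^{O(\log\log\ell)}$ and depth $\ell^{o(1)}$ on inputs of length $\ell$. If the algorithm takes polylogarithmic time, the depth is polylogarithmic.*

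**Proof:** Circuit evaluation is P-complete, so it is enough to evaluate a circuit of large size $S$. Apply Theorem 5.1 with $r=1$ and $\Delta=S$. After adding isolated nodes if necessary, we have $S\le N\le S^{C_1\log\log S}$ for a constant $C_1$. It follows that $N^{1/\log\log N}\le S^{C_1}$.

Put $\kappa=1/C_1$. The approximation factor is then at most $S$, which distinguishes $z\ge1$ from $z\le S^{-2}$. The assumed algorithm takes time $S^{o(1)}$, or time polylogarithmic in $S$ in the second case. The construction itself has circuits of size $S^{O(\log\log S)}$ and polylogarithmic depth. □

**Remark:** Both theorems hold for approximating $z_h$ in undirected graphs, by the observation in Section 2. They also hold for maximizing the total flow of all commodities in a directed graph. In Theorem 5.1 that maximum is at least $k$ in one case and at most $k\Delta^{-2r}$ in the other.

## 6 The algorithm

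We finish by showing that the exponent in Theorem 5.2 cannot be raised. The algorithm is assembled from known ideas: exponential lengths [18, 19], repeated routing of the demands [7], geometric growth of all eligible variables [15, 22], and path counting [4, 11]. We include it to make the linear dependence on $h$ explicit. It applies to both directed and undirected graphs.

Assume that $\epsilon$ is below a small absolute constant and that $1/\epsilon$ is an integer of size $O(N)$. We send flow along walks of at most $h$ arcs, counting repeated arcs with multiplicity. Removing cycles from a walk only lowers the loads.

If some commodity has no such walk, then $z_h=0$. Otherwise $1/N\le z_h\le N$. We run the procedure of Figure 2 in parallel for all guesses $\zeta=(1+\epsilon)^j/N\le N$ with $j\ge0$. Its parameters are
$$q=\epsilon^{-2}\lceil\log N\rceil,\qquad\rho=\frac1{4q},\qquad\sigma=\frac{\epsilon}{2Nh^2n^{h+1}} .$$
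The length of an arc is always $l(e)=(1+\epsilon)^{\lfloor f(e)\rfloor}$.

A commodity is *unfinished* if less than $\zeta d_i$ of it has been sent in the current round. For a threshold $\theta$, a walk $P$ of at most $h$ arcs is *eligible* if it joins the source and sink of an unfinished commodity and
$$\sum_{e\in P}\left\lfloor\frac{h\,l(e)}{\epsilon\theta}\right\rfloor\le\frac h\epsilon. \tag{4}$$

---

Start with $f=0$, and perform $q$ *rounds*.

A round has one *phase* for each of $\theta=1,\,1+\epsilon,\,(1+\epsilon)^2,\dots$, ending with the first value that is at least $h(1+\epsilon)^{2q}$.

A phase has one *iteration* for each of $t=0,1,\dots$, ending with the first $t$ for which $\sigma(1+\rho)^t\ge N^2$.

In iteration $t$, send $\sigma(1+\rho)^t$ units along every eligible walk simultaneously. Abandon the guess if some arc now has $f(e)>2q$.

**Figure 2:** The procedure for one guess $\zeta$.

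---

**Lemma 6.1** *An iteration adds at most 1 to any $f(e)$. Every walk that it uses for commodity $i$ has length at most $(1+\epsilon)^2\mathrm{dist}_l(i)$. A round sends at most $(1+\epsilon)\zeta d_i$ units of commodity $i$, and a completed round sends at least $\zeta d_i$.*

**Proof:** Within a phase the set of eligible walks only shrinks. So a walk eligible in iteration $t$ was used in all earlier iterations of the phase. Its new amount therefore equals $\sigma$ plus $\rho$ times what it has already received in the phase.

There are at most $hn^{h+1}$ walks, each with at most $h$ arcs. Thus $f(e)$ grows by at most $\frac12+\rho\cdot2q=1$. An unfinished commodity receives at most $\epsilon/(2N)+\rho\zeta d_i\le\epsilon\zeta d_i$ in one iteration, which gives the upper bound for a round.

Every walk of length at most $\theta$ satisfies (4), and every walk satisfying (4) has length at most $(1+\epsilon)\theta$. The last iteration of a phase finishes every commodity that still has an eligible walk, because $\zeta d_i\le N^2$. So a commodity that is unfinished after the phase has $\mathrm{dist}_l(i)>\theta$.

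Lengths never decrease, and all distances are at least 1. Hence $\mathrm{dist}_l(i)\ge\theta/(1+\epsilon)$ for every commodity that is unfinished during phase $\theta$. This gives the bound on the length of the walks used. In the last phase every walk of at most $h$ arcs has length at most $\theta$, so all commodities finish. □

**Lemma 6.2** *If $\zeta\le z_h$, then the guess is not abandoned, and $f(e)\le(1+O(\epsilon))q$ for every arc.*

**Proof:** Let $\Phi=\sum_e(1+\epsilon)^{f(e)}$. For $0\le x\le1$ we have $(1+\epsilon)^x\le1+\epsilon x$. Thus adding $x\le1$ to $f(e)$ raises $\Phi$ by at most $\epsilon(1+\epsilon)l(e)x$.

Let $\Phi_0$ be the value at the start of a round. Distances never decrease. By Lemma 6.1 and Theorem 2.1, after any iteration of that round,
$$\Phi-\Phi_0\le\epsilon(1+\epsilon)^4\sum_i\zeta d_i\,\mathrm{dist}_l(i)\le\epsilon(1+\epsilon)^4\,\Phi .$$
Therefore $\Phi\le m\,(1-\epsilon(1+\epsilon)^4)^{-q}$ after every iteration. Taking logarithms, and using $\log m\le\epsilon^2q$, gives $f(e)\le(1+O(\epsilon))q$. This is less than $2q$ when $\epsilon$ is small. □

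**Theorem 6.3** *For uniform capacities, demands in unary, and $1/N\le\epsilon\le1$, a parallel algorithm approximates $z_h$ within a factor $1+\epsilon$ in time $h\epsilon^{-6}(\log N)^{O(1)}$, in both directed and undirected graphs.*

**Proof:** A completed run, after scaling, certifies that $z_h\ge\zeta q/\max_ef(e)$. Return the largest of these numbers. By Lemma 6.2, the guess with $z_h/(1+\epsilon)<\zeta\le z_h$ yields at least $(1-O(\epsilon))z_h$. Dividing $\epsilon$ by a constant gives the stated factor.

There are $q$ rounds, $O(q)$ phases per round, and $O(qh\log N)$ iterations per phase. This amounts to $O(h\epsilon^{-6}\log^4N)$ iterations.

An iteration needs the number of eligible walks of each commodity, and the number of times they traverse each arc. Form the acyclic graph whose nodes record a node of $G$, the number of arcs used so far, and the partial sum in (4). It has polynomial size. The required counts are sums of products of path counts in this graph, and these are found by repeated squaring of matrices. All numbers are rationals of polynomial length, and the flow values have a common denominator of polynomial length. So an iteration takes polylogarithmic parallel time. □
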